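# Non-Isolated Fixed Points of a Neural Network for Sparse Approximation: Finiteness and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Łojasiewicz inequality was brought into the analysis of the Locally Competitive Algorithm (LCA) to deal with non-isolated fixed points. This paper asks which activation functions produce such points, and what shapes they can form. For a two-parameter family of concave costs, whose slopes trace hyperbolas, we find three regimes. In the first, the fixed points are finite in number for every dictionary and signal. In the second, suitable dictionaries realize every compact real algebraic set as a union of components of the fixed point set, although the local minimizers remain finite in number. In the third, the sets of global minimizers are, up to homeomorphism, exactly the nonempty finite simplicial complexes. The logarithmic cost lies on the first boundary and the nonnegative garrote on the second. We also prove two finiteness criteria, one for semialgebraic activations and one for costs built from a single exponential. The first involves a bound on the norm of the dictionary, and we show that this bound is sharp.

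## I. INTRODUCTION

Sparse approximation represents a signal $y\in\mathbb R^M$ with a few columns $\Phi_n$ of a dictionary $\Phi\in\mathbb R^{M\times N}$. The Locally Competitive Algorithm (LCA) of [1] looks for such a representation by running the network

$$\dot u=-u-(\Phi^T\Phi-I)a+\Phi^Ty,\qquad a=T_\lambda(u).\tag{1}$$

The columns have unit norm, and the activation function $T_\lambda$ acts entry-wise. The network descends the objective

$$V(a)=\tfrac12\|y-\Phi a\|^2+\lambda\sum_{n=1}^N C(a_n),\tag{2}$$

whose cost $C$ is determined by $T_\lambda$. We write $\mathcal F$ for the set of outputs $a$ at the fixed points of (1).

The analysis in [2] treats isolated fixed points. Balavoine, Rozell and Romberg [3] used the nonsmooth Łojasiewicz inequality to address non-isolated ones, for a large class of subanalytic activations. Their only illustration is the soft threshold with linearly dependent columns, where $\mathcal F$ is a convex polytope. This raises a question about the rest of the class. *For a given activation function, can the fixed points fail to be isolated, and which sets can they form?*

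We answer it first for the *hyperbolic activations*. Here $\lambda=1$, and for $a>0$ the slope $g=C'(a)\in(0,1)$ is defined by

$$a=A(g):=\frac cg-\kappa g+\kappa-c,\qquad c>0,\quad c+\kappa>1.\tag{3}$$

The choice $\kappa=0$ gives the logarithmic cost $c\log(1+|a|/c)$. The choice $\kappa=c=1$ gives the nonnegative garrote, $T_1(u)=u-1/u$ for $u\ge1$. Both have been used with the LCA [4].

Call $\mathcal Z\subset\mathbb R^N$ a *copy* of $Z\subset\mathbb R^d$ if an affine map restricts to a bijection $\mathcal Z\to Z$ whose inverse is given by rational functions without poles on $Z$. A copy is homeomorphic to $Z$, and diffeomorphic to it when $Z$ is a smooth manifold.

**Theorem 1.** *Fix a hyperbolic activation (3).*

*(a) If $\kappa\le0$, then $\mathcal F$ is finite for every $\Phi$ and $y$.*

*(b) Let $\kappa>0$. For every nonempty compact real algebraic set $Z$ and every $\epsilon>0$, there are a signal and a dictionary with unit-norm columns and $\|\Phi\|^2\le\max(1,1/\kappa)+\epsilon$ such that a union of connected components of $\mathcal F$ is a copy of $Z$. If $\kappa\le c$, however, $V$ has finitely many local minimizers for every $\Phi$ and $y$.*

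*(c) Let $\kappa>c$. For every nonempty compact set $Z=\{p_1\ge0,\dots,p_l\ge0\}$ defined by polynomials, there are a signal and a dictionary with unit-norm columns such that the set of global minimizers of $V$ is a copy of $Z$. Up to homeomorphism, the sets of global minimizers that occur are exactly the nonempty finite simplicial complexes.*

For instance, part (c) applies to the single activation $T_1(u)=u-1/(2u-1)$, $u\ge 1$, which has $\kappa=1$ and $c=1/2$. Its solution set can be a circle, a torus or a Klein bottle. The same construction limits what can be said about rates.

**Corollary 1.** *Fix a hyperbolic activation with $\kappa>c$. For each $\ell\ge1$ there is an instance with $O(\ell)$ unit-norm columns and a unique global minimizer $a^*$, at which every Łojasiewicz exponent is at least $1-2^{-\ell-1}$. There are $\gamma>0$ and initial outputs at arbitrarily small distances $d$ from $a^*$ from which the LCA needs time at least $\gamma\,d^{\,2-2^{\ell+1}}$ to halve that distance.*

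Part (a) is a case of a general criterion. Let $f$ be the restriction of $T_\lambda$ to $(\lambda,\infty)$, and suppose that $f$ is semialgebraic. Let $X\subset\mathbb C^2$ be the smallest complex algebraic curve containing the points $(a,g)=(f(u),u-f(u))$. Define

$$\kappa(f)=\limsup_{(a,g)\in X,\ |g|\to\infty}\ -\operatorname{Re}(a/g),\tag{4}$$

with $\kappa(f)=-\infty$ if $g$ is bounded on $X$. For (3), $\kappa(f)=\kappa$.

**Theorem 2.** *Let $f$ be semialgebraic, and let $\Phi\neq0$ be any real matrix with $\kappa(f)\|\Phi\|^2<1$. For every $y$, the residual $y-\Phi a$ takes finitely many values on $\mathcal F$, and $\mathcal F$ is a finite union of polyhedra. If $u-f(u)$ is not constant on any interval, then $\mathcal F$ has at most $(1+2\deg X)^N$ points.*

Theorem 1(b), with $0<\kappa\le1$, shows that the constant $1$ in this hypothesis cannot be increased. Our last result needs no condition on the dictionary.

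**Theorem 3.** *Suppose that $C'(a)=B(a,e^{h(a)})$ for all positive outputs $a$. Here $B$ and $h$ are real rational functions whose denominators do not vanish there, $h$ is not constant, and $B$ depends on its second argument. Then $\mathcal F$ is finite for every $\Phi$ and $y$.*

Section II lists the hypotheses and discusses earlier work. Section III develops the building blocks, Section IV proves the results, and Section V gives examples.

## II. BACKGROUND

### A. Hypotheses

We keep the hypotheses of [3]. The function $T_\lambda$ is odd and continuous, and vanishes on $[-\lambda,\lambda]$. Its restriction $f$ to $(\lambda,\infty)$ is differentiable and subanalytic. It satisfies $f(u)\le u$ and $f'>0$, and $f'$ is bounded on bounded intervals. The cost is even and continuous, with

$$C(0)=0,\qquad \lambda C'(f(u))=u-f(u),\qquad \partial C(0)=[-1,1].$$

Norms are Euclidean or spectral.

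For (3), the state is $u=A(g)+g$, and $A'(g)=-(c/g^2+\kappa)\le-(c+\kappa)<-1$. Hence

$$-\frac1{c+\kappa}\le C''<0,\qquad 1<f'\le\frac{c+\kappa}{c+\kappa-1},\tag{5}$$

and all the hypotheses hold. The cost grows like $c\log a$, so $V$ is coercive. A conic with asymptote $g=0$ through $(a,g)=(0,1)$ has the form (3). The family therefore contains every admissible cost whose slope decreases from $1$ to $0$ along a conic.

### B. Earlier work on the fixed point set

For the $\ell_1$ cost, the solutions form a polytope on which the residual is constant [5]. Chen, Xu and Ye [6] showed that the $\ell_p$ cost with $0<p<1$ has finitely many local minimizers. Hu, Li, Meng and Yang [7] showed that these minimizers are nondegenerate on their supports. The last assertion of Theorem 1(b) adapts their higher-order Taylor argument. These two results do not cover saddle points, and Theorem 1(b) shows that saddle points can behave very differently.

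Woodworth and Chartrand [8] argue that the stationary points associated with $p$-shrinkage cannot form a continuum. They work with $\|\Phi\|<1$, and their case $p=0$ is the garrote. For the garrote, Theorem 2 gives finiteness in that range, while Theorem 1(b) gives arbitrary compact algebraic sets once the bound is relaxed to $1+\epsilon$.

Universality theorems go back to Mnëv [9], and one is known for the training of ReLU networks [10]. We borrow from Abrahamsen, Adamaszek and Miltzow [11] the idea of encoding polynomials by sums and reciprocals. What is new here is that reciprocals can be realized exactly by least squares with one fixed separable concave cost. We know of no earlier universality theorem for objectives of the form (2).

Tang [12] has reported gaps in the convergence proofs of [2] and [3]. We do not use those convergence theorems.

## III. PRELIMINARIES

### A. Fixed points

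Setting $\dot u=0$ in (1) gives

$$\mathcal F=\{a:\ \Phi_n^T(y-\Phi a)\in\lambda\,\partial C(a_n)\text{ for all }n\}.\tag{6}$$

The fixed state with output $a$ is $a+\Phi^T(y-\Phi a)$, so fixed states and fixed outputs correspond bijectively. Every local minimizer of $V$ belongs to $\mathcal F$. We use standard facts about semialgebraic sets from [13].

**Lemma 1.** *If $f$ is semialgebraic, then $\mathcal F$ is semialgebraic and $V$ is constant on each of its finitely many connected components.*

*Proof.* The first claim follows from (6). Two points of a component are joined by a semialgebraic path in $\mathcal F$. Away from finitely many parameter values, the path is smooth and has a locally constant sign pattern. There, (6) shows that $V$ has zero derivative along it. Since $V$ is continuous, it is constant along the path. $\square$

In the rest of this section the activation is hyperbolic.

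### B. Normalizing the columns

A *system* is a pair $(G,b)$ with $G$ positive definite and of arbitrary diagonal. Its objective is

$$\tfrac12a^TGa-b^Ta+\sum_nC(a_n),$$

and its fixed outputs are the solutions of $(b-Ga)_n\in\partial C(a_n)$ for all $n$. The next lemma turns a system into an LCA. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix.

**Lemma 2.** *Let $(G,b)$ be a system, and let $q\ge2$ be an integer such that*

$$D_n:=\frac{q-G_{nn}}{q-1}>\frac1{c+\kappa}\quad\text{for all }n.$$

*There is an LCA with unit-norm columns whose fixed outputs and global minimizers are exactly those of $(G,b)$, with every entry repeated $q$ times. On repeated vectors its objective is $q$ times that of $(G,b)$, up to an additive constant. Moreover $\|\Phi\|^2\le\max(\|G\|,q/(q-1))$.*

Every sufficiently large $q$ is admissible, because $c+\kappa>1$.

*Proof.* Let $D=\operatorname{diag}(D_n)$ and

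$$\widetilde G=G\otimes\frac Jq+D\otimes\Big(I-\frac Jq\Big).$$

This matrix has unit diagonal. Its eigenvalues are those of $G$ and the numbers $D_n$, which gives positive definiteness and the norm bound. Take $\Phi=\widetilde G^{1/2}$ and $y=\Phi^{-1}(b\otimes\mathbf 1)$.

Denote the outputs by $a_{n,i}$, and let $\bar a_n$ be their mean over $i$. By (5), the function $\psi_n(x)=\frac12D_nx^2+C(x)$ is strictly convex. Condition (6) reads

$$b_n-(G\bar a)_n+D_n\bar a_n\in\partial\psi_n(a_{n,i}).$$

The left side does not depend on $i$, so $a_{n,i}=\bar a_n$ for all $i$. The condition then says exactly that $\bar a$ is a fixed output of $(G,b)$. The statement about objectives follows by substitution. Global minimizers exist and are fixed outputs, so they correspond as well. $\square$

### C. Systems that compute a reciprocal

Put $\iota(x)=x/(1+x)$. A *reciprocal curve* is a rational curve $x\mapsto a(x)$, defined on an interval in $(-1,\infty)$ with $0$ in its interior, together with affine functions $\hat x$ and $\hat\iota$ such that

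$$\hat x(a(x))=x,\qquad\hat\iota(a(x))=\iota(x).\tag{7}$$

**Lemma 3.** *Let $\kappa>0$ and $\epsilon>0$. There is a system $(G_0,b_0)$ with $\|G_0\|\le1/\kappa+\epsilon$ that has a reciprocal curve of fixed outputs. The point $a(0)$ has an open neighborhood $U$ in the positive orthant in which every critical point of the objective $V_0$ lies on this curve, and*

$$|V_0(a)-V_0(a(0))|\le B_0\|\nabla V_0(a)\|^2\qquad(a\in U)\tag{8}$$

*for some constant $B_0$.*

*Proof.* Fix $g_0\in(0,1)$ and put $\beta=c/g_0^2$. Choose an integer $m\ge2$ with $\kappa(m-1)>\beta$, and let $w=((m-1)!)^2$. For each ordered pair $(i,j)$ of distinct elements of $\{0,\dots,m-1\}$, take $w/(i-j)^2$ nodes of type $(i,j)$. Let $\Pi$ be a symmetric permutation matrix that exchanges the nodes of type $(i,j)$ with those of type $(j,i)$.

Define a linear map $H$ on $\mathbb R^m$ by $(Hz)_{ij}=(i-j)z_j$. The multiplicities were chosen so that

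$$H^TH=w(m-1)I,\qquad H^T\Pi H=-w(J-I).$$

With $R=\kappa I-\beta\Pi$, the matrix

$$P=H^TRH=w\big[\kappa(m-1)I+\beta(J-I)\big]$$

is positive definite. Hence the eigenvalues of $HP^{-1}H^T$ are $1/(\kappa+\beta)$, which is simple, $1/(\kappa-\beta/(m-1))$, and possibly $0$.

Let $E$ be the orthogonal projector onto the orthogonal complement of the range of $RH$. For $\eta>0$, set

$$G_0=HP^{-1}H^T+\eta E.$$

Then $G_0RH=H$. A null vector of $G_0$ must have the form $RHz$ with $Pz=0$, so $G_0$ is positive definite. The norm bound holds when $m$ is large and $\eta$ is small.

For small $|x|$, put $z_j(x)=x/(1+jx)$ and

$$g(x)=g_0\big(\mathbf 1+Hz(x)\big),\qquad\text{so that}\qquad g_{ij}(x)=g_0\frac{1+ix}{1+jx}\in(0,1).$$

Since $g_{ij}g_{ji}=g_0^2$, we have $c/g_{ij}=\beta g_{ji}$. Applying $A$ entry-wise therefore gives

$$a(x):=A(g(x))=(\kappa-c)\mathbf 1-Rg(x).$$

It follows that

$$G_0\big(a(x)-a(0)\big)=-g_0Hz(x)=g(0)-g(x).$$

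With $b_0=g(0)+G_0a(0)$, this says that $b_0-G_0a(x)=g(x)$. So every $a(x)$ is a fixed output. Because $g_{10}=g_0(1+x)$ and $g_{01}=g_0/(1+x)$, the functions

$$\hat x(a)=\frac{(b_0-G_0a)_{10}}{g_0}-1,\qquad\hat\iota(a)=1-\frac{(b_0-G_0a)_{01}}{g_0}\tag{9}$$

satisfy (7). In particular the curve is regular.

The Hessian of $V_0$ at $a(0)$ is $G_0-I/(\kappa+\beta)$. For small $\eta$ its kernel has dimension at most one. At points of the curve near $a(0)$, the kernel of the Hessian is therefore exactly the tangent line, and the Hessian is uniformly invertible on the normal space.

Given $a$ near $a(0)$, let $a^\circ$ be the nearest point of the curve. Taylor expansion at $a^\circ$ gives

$$\|a-a^\circ\|=O(\|\nabla V_0(a)\|),\qquad |V_0(a)-V_0(a^\circ)|=O(\|a-a^\circ\|^2).$$

Since $V_0$ is constant along the curve, both remaining claims follow. $\square$

When $\kappa>c$, two nodes suffice and the curve consists of global minimizers. The proof uses the concave conjugate of $C$, which is the device behind reweighted $\ell_1$ methods [14].

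**Lemma 4.** *Let $\kappa>c$. There is a two-node system whose set of global minimizers is a reciprocal curve $a(x)$, $x\in[x_-,x_+]$. The entries of $a(0)$ are positive.*

*Proof.* Choose $\beta\in(c,\kappa)$ and put $g_0=\sqrt{c/\beta}<1$. Let

$$R=\begin{pmatrix}\kappa&-\beta\\-\beta&\kappa\end{pmatrix},\qquad G_0=R^{-1},\qquad b_0=(\kappa-c)G_0\mathbf 1.$$

Define $C^*(g)=c\log g+(\kappa-c)g-\frac\kappa2g^2$, so that $(C^*)'=A$. Given $a\in\mathbb R^2$, let $g_n\in(0,1]$ solve $A(g_n)=|a_n|$. Differentiating in $|a_n|$ shows that

$$C(a_n)=g_n|a_n|-C^*(g_n)+C^*(1).$$

Put $v=a-R(b_0-g)$. Completing the square in the objective gives

$$V_0(a)=\tfrac12v^TG_0v+\sum_{n=1}^2g_n(|a_n|-a_n)+\big[\beta g_1g_2-c\log(g_1g_2)\big]+\text{const}.\tag{10}$$

The terms in $g_1+g_2$ and in $g_1^2+g_2^2$ have cancelled.

The first two terms of (10) are nonnegative, and the bracket is smallest exactly when $g_1g_2=g_0^2$. If $g_1g_2=g_0^2$ and $a\ge0$, then $a=A(g)=R(b_0-g)$, so $v=0$. The global minimizers are therefore exactly the points

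$$a(x)=\Big(A\big(g_0(1+x)\big),\ A\big(g_0/(1+x)\big)\Big),\qquad g_0-1\le x\le1/g_0-1.$$

On this arc $b_0-G_0a=g$. Formula (9), with the two nodes in place of the types $(1,0)$ and $(0,1)$, gives (7). $\square$

### D. Polynomials from reciprocals

For $x\in(-1,\infty)^K$, call an expression *admissible* if it is affine in the $2K$ quantities $x_k$ and $\iota(x_k)$.

**Lemma 5.** *Let $Z\subset\mathbb R^d$ be compact, let $p_1,\dots,p_l$ be polynomials, and let $\delta\in(0,1)$. There are $K\ge d$, $\rho>0$, an admissible system of equations $L=0$, and admissible expressions $\pi_1,\dots,\pi_l$ with the following properties.*

*(i) A solution $x\in(-1,\infty)^K$ of $L=0$ is determined by $\xi=(x_1,\dots,x_d)/\rho$, and it satisfies $\pi_j=p_j(\xi)$ for all $j$.*

*(ii) Every $\xi\in Z$ comes from a solution. This solution lies in $(-\delta,\delta)^K$ and is a rational function of $\xi$ without poles on $Z$.*

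*Proof.* Start with the variables $x_1,\dots,x_d$. If $v$ is an admissible expression in the variables introduced so far, add three variables and the equations

$$x_k=v,\qquad x_{k+1}=-v,\qquad x_{k+2}=-\tfrac12\big(\iota(x_k)+\iota(x_{k+1})\big).\tag{11}$$

Then $x_{k+2}=v^2/(1-v^2)$, and so $\iota(x_{k+2})=v^2$. Products are obtained from $4vv'=(v+v')^2-(v-v')^2$.

After finitely many steps, every monomial in $x_1,\dots,x_d$ up to the required degree equals an admissible expression. Each new variable is determined by the earlier ones. It is a rational function of $x_1,\dots,x_d$ that is regular and zero at the origin. Thus (ii) holds for small $\rho$. Finally, $p_j((x_1,\dots,x_d)/\rho)$ is an affine combination of the monomials, and this defines $\pi_j$. $\square$

## IV. PROOF OF THE RESULTS

We start with the two finiteness criteria. In both proofs we fix the support $\Gamma$ and the signs of $a$, for which there are $3^N$ choices. After changing the signs of some columns, we may assume that $a_n>0$ on $\Gamma$.

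*Proof of Theorem 2.* By (6), the fixed outputs with this sign pattern, together with their residuals, lie in the complex algebraic set

$$Y=\big\{(a,r)\in\mathbb C^\Gamma\times\mathbb C^M:\ r=y-\Phi_\Gamma a,\ \ (a_n,\Phi_n^Tr)\in X\text{ for }n\in\Gamma\big\}.$$

Suppose that $r$ takes infinitely many values on $Y$. Then $Y$ contains an irreducible algebraic curve on which $r$ is not constant, and $r$ has a pole on the smooth compactification of that curve. In a local parameter $t$ at the pole, $a(t)$ is meromorphic and

$$r(t)=t^{-\mu}\big(r_0+O(t)\big),\qquad\mu\ge1,\quad r_0\in\mathbb C^M\setminus\{0\}.$$

Let $S=\{n\in\Gamma:\Phi_n^Tr_0\ne0\}$. For $n\in S$, the function $g_n=\Phi_n^Tr$ tends to infinity as $t\to0$. By (4), the real part of the meromorphic function $-a_n/g_n$ is bounded above near $t=0$. This function therefore has no pole, and its limit $\kappa_n$ satisfies $\operatorname{Re}\kappa_n\le\kappa(f)$.

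Multiply the identity $r=y-\Phi_\Gamma a$ by $t^\mu\bar r_0^T$. Because $\Phi$ is real, $\bar r_0^T\Phi_n=0$ for $n\in\Gamma\setminus S$. Those nodes drop out exactly, however fast their outputs grow. Letting $t\to0$ gives

$$\|r_0\|^2=\sum_{n\in S}\kappa_n|\Phi_n^Tr_0|^2.$$

Taking real parts yields $\|r_0\|^2\le\max(\kappa(f),0)\|\Phi\|^2\|r_0\|^2<\|r_0\|^2$, a contradiction.

So there are finitely many residuals. For each of them, (6) confines every $a_n$ to a finite union of points and closed intervals, subject to the linear equation $\Phi a=y-r$. This is a finite union of polyhedra.

If $u-f(u)$ is not constant on any interval, then $X$ contains no line $g=\text{const}$, and $Y$ is finite. After eliminating $r$, the set $Y$ is defined by $|\Gamma|$ equations of degree at most $\deg X$ in $|\Gamma|$ unknowns. Bézout's theorem bounds its size by $(\deg X)^{|\Gamma|}$. Summing over the sign patterns gives $(1+2\deg X)^N$. $\square$

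The next proof uses Ax's theorem [15]. If $\varphi_1,\dots,\varphi_d$ are germs of analytic functions of one variable that are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(\varphi_1,\dots,\varphi_d,e^{\varphi_1},\dots,e^{\varphi_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.

*Proof of Theorem 3.* Consider the positive outputs that satisfy

$$\lambda B(a_n,e^{h(a_n)})=\Phi_n^T(y-\Phi_\Gamma a),\qquad n\in\Gamma.\tag{12}$$

They form a real-analytic set. This set is definable in the real exponential field, so it has finitely many connected components by Wilkie's theorem [16]. If it is infinite, it has positive dimension and contains a nonconstant analytic arc $a(t)$.

Let $\mathcal K$ be the field generated over $\mathbb C$ by the germs $a_n(t)$. After renumbering, let $a_1,\dots,a_d$ be a transcendence basis of $\mathcal K$, with $d\ge1$. The germs $h(a_1),\dots,h(a_d)$ are algebraically independent, so Ax's theorem applies to them.

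On the other hand, each $a_i$ with $i\le d$ is transcendental over $\mathbb C$, so $B(a_i,\cdot)$ is a nonconstant rational function. By (12), $e^{h(a_i)}$ is algebraic over $\mathcal K$. All the germs $h(a_i)$ and $e^{h(a_i)}$ thus lie in a field of transcendence degree $d$. This contradicts Ax's theorem. $\square$

*Proof of Theorem 1(a).* Apply Theorem 2 with $\kappa(f)=\kappa\le0$, noting that $u-f(u)=g$ is strictly decreasing in $u$. $\square$

*Proof of Theorem 1(b).* Write $Z=\{p_1=0\}$, using a sum of squares. Take the system of Lemma 3 with $\epsilon/2$ in place of $\epsilon$. Choose $\delta$ so that $a(x)\in U$ for $|x|\le\delta$, and apply Lemma 5.

Take $K$ copies of the system, with outputs $a^1,\dots,a^K$. In the expression $(L,\pi_1)$, replace $x_k$ by $\hat x(a^k)$ and $\iota(x_k)$ by $\hat\iota(a^k)$. The result is an affine map $\Lambda(a)$, with linear part $\Lambda_0$. For $\sigma>0$, the function

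$$V_1(a)=\sum_{k=1}^KV_0(a^k)+\frac\sigma2\|\Lambda(a)\|^2\tag{13}$$

is, up to a constant, the objective of a system with matrix $I\otimes G_0+\sigma\Lambda_0^T\Lambda_0$. Let $\mathcal F_1$ be its set of fixed outputs.

Let $\mathcal Z$ be the set of $a\in U^K$ such that every $a^k$ is on the reciprocal curve and $\Lambda(a)=0$. By (7) and Lemma 5, $\mathcal Z$ is a copy of $Z$. Its points belong to $\mathcal F_1$ and have the value $V^*=KV_0(a(0))$.

Conversely, let $a\in\mathcal F_1\cap U^K$. The vector with blocks $\nabla V_0(a^k)$ equals $-\sigma\Lambda_0^T\Lambda(a)$. By (8),

$$V_1(a)-V^*\ge\Big(\frac\sigma2-B_0\sigma^2\|\Lambda_0\|^2\Big)\|\Lambda(a)\|^2\ge\frac\sigma4\|\Lambda(a)\|^2$$

when $\sigma$ is small. If $V_1(a)=V^*$, it follows that $\Lambda(a)=0$. Then $\nabla V_0(a^k)=0$ for all $k$, so $a\in\mathcal Z$. We have shown that

$$\mathcal Z=\{a\in\mathcal F_1\cap U^K:\ V_1(a)=V^*\}.$$

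Lemma 1 applies equally to systems, so $V_1$ is locally constant on $\mathcal F_1$. Thus $\mathcal Z$ is open in $\mathcal F_1$. Being compact, it is a union of connected components. Taking $\sigma$ small and $q$ large in Lemma 2 gives the required dictionary.

Now suppose that $\kappa\le c$. For $a>0$ we have $g<1$, and differentiating the inverse of $A$ gives

$$C''''(a)=\frac{3A''(g)^2-A'(g)A'''(g)}{A'(g)^5}=\frac{6c\,(c-\kappa g^2)}{g^6A'(g)^5}<0.$$

Let $a$ be a local minimizer, and restrict $V$ to the support of $a$. If the Hessian had a null vector $v\ne0$, then

$$V(a+tv)-V(a)=\frac{t^3}6\sum_nC'''(a_n)v_n^3+\frac{t^4}{24}\sum_nC''''(a_n)v_n^4+O(t^5).$$

Minimality forces the cubic coefficient to vanish. The quartic coefficient is negative, which is a contradiction. So $a$ is an isolated point of the semialgebraic set of critical points with its sign pattern. There are finitely many such points. $\square$

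*Proof of Theorem 1(c).* Take the system of Lemma 4, and apply Lemma 5 with $\delta<\min(-x_-,x_+)$. Choose $\theta>0$ such that $\theta p_j\le x_+-x_-$ on $Z$ for all $j$. Use $K+l$ copies of the system, and form $\Lambda$ as before from the equations

$$L=0,\qquad x_{K+j}=x_-+\theta\pi_j\quad(1\le j\le l).$$

Define $V_1$ as in (13), with $K+l$ summands and any $\sigma>0$.

All terms of $V_1$ attain their minima simultaneously exactly when every $a^k$ is on the reciprocal curve and $\Lambda(a)=0$. At such a point $x_{K+j}\ge x_-$, so $p_j(\xi)\ge0$ for all $j$, and $\xi\in Z$. Conversely, Lemma 5 and the choice of $\theta$ show that each $\xi\in Z$ gives exactly one such point. Since $Z$ is nonempty, these points are the global minimizers, and they form a copy of $Z$. Lemma 2 normalizes the columns.

A finite simplicial complex is realized by the conditions $\xi\ge0$, $\sum_i\xi_i=1$, and $\prod_{i\in F}\xi_i=0$ for every non-face $F$. This is a set of the required form.

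In the other direction, the set of global minimizers of any instance is nonempty and compact, by coercivity. By Lemma 1 it is a union of components of $\mathcal F$, hence semialgebraic. It therefore has a finite triangulation [13]. $\square$

*Proof of Corollary 1.* We use the familiar chain of repeated squares. Starting from $x_1$, apply (11) $\ell$ times to obtain an admissible expression $\pi=x_1^{2^\ell}$. Form (13) from $3\ell+1$ copies of the system of Lemma 4, with the equations $L=0$ and $\pi=0$. The unique global minimizer has $x_k=0$ for all $k$, so all its entries are positive.

Choose $\sigma$ with $\sigma\|\Lambda_0\|^2\le1$. Then $q$ in Lemma 2 can be chosen independently of $\ell$, and the resulting LCA has $O(\ell)$ columns. Let $a^*$ be its minimizer.

For small $s\neq 0$, let $a^s$ be the output at which all copies are on the reciprocal curve, $L=0$ and $x_1=s$. Its distance $d$ from $a^*$ is comparable to $|s|$, and

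$$V(a^s)-V(a^*)=O\big(d^{\,2^{\ell+1}}\big).\tag{14}$$

Near $a^*$ all nodes are active, and $\dot a=-\operatorname{diag}(f'(u_n))\nabla V(a)$. By (5), $\|\dot a\|^2\le-\alpha\dot V$ for a constant $\alpha$. To halve its distance from $a^*$, the trajectory from $a^s$ must first move by $d/2$. If this takes time $t$, the Cauchy–Schwarz inequality gives

$$d^2/4\le\alpha t\,\big(V(a^s)-V(a^*)\big).$$

Together with (14), this proves the time bound.

Finally, suppose that $(V-V(a^*))^\nu\le B_1\|\nabla V\|$ near $a^*$, with $\nu<1$. The usual length estimate bounds the length of the trajectory from $a^s$ by a constant times $(V(a^s)-V(a^*))^{1-\nu}$. For small $s$, the trajectory thus stays near $a^*$ and converges to a critical point. By the same inequality, that point has the value $V(a^*)$, so it is $a^*$. Hence $d=O(d^{\,2^{\ell+1}(1-\nu)})$, which forces $\nu\ge1-2^{-\ell-1}$. $\square$

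## V. EXAMPLES

*A curved solution set with two nodes.* Take $c=1/3$, $\kappa=4/3$ and $\beta=2/3$ in Lemma 4. Then $G_0$ is the Gram matrix of two unit vectors at an angle of $60^\circ$, and $y=\Phi_1+\Phi_2$. The global minimizers form the arc of the hyperbola

$$(3-2a_1-a_2)(3-a_1-2a_2)=2$$

that joins $(0,1)$ to $(1,0)$. Its symmetric point has $a_1=a_2=1-\sqrt2/3$. In contrast with the example in [3], the columns are linearly independent and the residual varies along the solution set.

*A circle.* Take $c=1$, $\kappa=4$ and $\beta=2$, so that $G_0$ has diagonal entries $1/3$. Two variables and two applications of (11) express the equation of a small circle with eight copies of the system. For small $\sigma$, Lemma 2 applies with $q=2$. This gives 32 unit-norm columns whose solution set is a copy of the circle.

*Overcomplete dictionaries.* The dictionaries constructed above are square. To make one overcomplete, add a coordinate on which $y$ vanishes, and any number of columns equal to the new coordinate vector. At a fixed point, the new nodes satisfy $\sum_n a_ng_n=-(\sum_n a_n)^2\le0$, where $g_n\in\partial C(a_n)$. Since $a_ng_n>0$ whenever $a_n\ne0$, their outputs vanish. Theorem 1(b) and (c) therefore persist for arbitrarily large $N/M$, apart from the bound on $\|\Phi\|$.

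*Costs with finitely many fixed points.* Suppose that $C'$ is a nonconstant rational function that is finite and nonnegative on $(0,\infty)$. As $|g|\to\infty$ on $X$, the ratio $a/g$ tends to zero or to a positive number, so $\kappa(f)\le0$. Theorem 2 thus covers the logarithmic, transformed $\ell_1$ and arctangent costs for every dictionary. Theorem 3 covers the costs $1-e^{-|a|/s}$, $\operatorname{erf}(|a|/s)$ and $\tanh(|a|/s)$. In each case the parameters must lie in the range where the hypotheses of Section II-A hold.

## VI. SUMMARY

Whether the LCA can have non-isolated fixed points depends sharply on the activation function. For several standard strictly concave costs it cannot, whatever the dictionary and the signal. For hyperbolic activations with $\kappa>0$, including the garrote, every compact real algebraic set occurs as a union of components of the fixed point set. When $\kappa>c$, the global minimizers take every topological type that a compact semialgebraic set can have, and the Łojasiewicz exponent can be exponentially close to one. A convergence theory for the whole class of activations in [3] must therefore allow for all of these geometries.

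Our constructions use exactly tuned data and say nothing about typical dictionaries. Outside the hyperbolic family, Theorems 2 and 3 are sufficient conditions only, and a classification of all subanalytic activations remains open.
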